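# Efficient Minimax-Optimal Tracking in Online Sparse Linear Regression without Extra Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner predicts labels generated by a $k$-sparse weight vector while observing only $k'$ of the $d$ features. When $k'=k$, looking at a new feature means giving up one that is in use. We ask what it then costs to notice that the relevant features have changed. For $T$ rounds and $M$ changes, we determine the minimax regret up to factors polynomial in $k$, the inverse compatibility constant, and $\log(dT)$. Beyond a search cost of $Md$, it is $M^{3/4}(dT)^{1/4}$ when the features are uncorrelated and the noise variance is constant. It is $M^{2/3}(dT)^{1/3}$ if one of these two properties is dropped, and $\sqrt{MdT}$ if both are. A polynomial-time algorithm attains these rates without knowing $M$. With one extra observation per round, only the search cost remains.

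## 1 Introduction

A clinic that can afford $k$ tests per patient will eventually learn which $k$ tests predict a diagnosis. If the disease later changes, another test may become relevant. The clinic can check that test only by omitting one that it currently needs.

Prediction under such a budget is called *online sparse linear regression* [9]. The problem is computationally hard in general [4]. Ito et al. [7] gave efficient algorithms for i.i.d. well-conditioned features and a fixed $k$-sparse weight vector. They treated the cases with extra observations ($k'\ge k+2$) and without them ($k'=k$) separately, and obtained regret of order $\sqrt T$ in both.

This paper shows that the two cases have different minimax rates as soon as the weights may change once. Moreover, the rate for $k'=k$ depends on whether the features are uncorrelated or merely linearly independent.

Table 1: Minimax regret for $k'=k$ and $T\ge Md$, in addition to the search cost $Md$.

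| Uncorrelated features | Constant noise variance | Regret (Theorems 1 and 2) |
|:-:|:-:|:--|
| ✓ | ✓ | $M^{3/4}(dT)^{1/4}$ |
| | ✓ | $M^{2/3}(dT)^{1/3}$ |
| ✓ | | $M^{2/3}(dT)^{1/3}$ |
| | | $M^{1/2}(dT)^{1/2}$ |

**Our contributions.** Let $\mu$ bound the correlations between features, and let $\nu$ bound the variation of the noise variance. Define

$$\Phi(N)=N^{1/4}+\big((\mu^2+\nu)N\big)^{1/3}+(\mu^2\nu N)^{1/2}.$$

The following statements hold up to the factors mentioned in the abstract.

- For $k'=k$, every algorithm has worst-case regret at least $\min\{T,\ Md+M\Phi(dT/M)\}$, regardless of its running time (Theorem 1).
- A polynomial-time algorithm matches this bound simultaneously in $T,M,d,\mu,\nu$. It needs neither $M$ nor a lower bound on the nonzero weights. For $k'\ge k+1$, its regret is at most $Md$ (Theorem 2).
- We determine the trade-off between the regret on fixed models and the regret under one change (Theorem 8).

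The results are theoretical, and the constants are not optimized.

**Overview of our techniques.** The following informal calculation explains the rate. Suppose that the weakest feature in use has weight $\omega$ and is replaced by an unobserved feature of weight $\delta$. Missing this change for $\ell$ rounds costs $X=\ell\delta^2$.

The change leaves two traces in the data that the learner already sees. First, the loss rises by about $\delta^2$, which is undetectable if $\delta^2\lesssim\nu+1/X$. Second, the old feature loses its correlation with the label. The new feature can mask this loss, and it is undetectable if $\omega^2\lesssim\delta^2(\mu^2+1/X)$. Hence the change can stay hidden only when $\omega^2$ is at most about

$$\theta(X)=(\mu^2+1/X)(\nu+1/X).$$

To catch it directly, the learner must try other features in a $d/X$ fraction of the rounds, paying $\omega^2$ each time. Balancing $dT\theta(X)/X$ against $X$ gives $X\approx\Phi(dT)$.

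**Related work.** For fixed weights, Kale et al. [10] obtained polylogarithmic regret using extra observations and the restricted isometry property. Li et al. [11] improved the bounds of [7, 10] under the compatibility condition. For $k'=k$, their bound is of order $\sqrt T$ plus a term that grows as the smallest nonzero weight shrinks. Cao et al. [3] proved $\sqrt T$ upper and lower bounds without assumptions on the features. All of these works use a fixed comparator. Change detection from partial observations has also been studied (e.g., [6]), with detection delay as the objective.

In multi-armed bandits, a bounded number of changes already forces regret $\sqrt T$ [5], and the general reduction of Wei and Luo [12] gives rates no better than $\sqrt{MT}$. The first three rows of Table 1 lie below this rate.

We borrow several tools. Hiding a change in a poorly explored window is the method of Garivier and Moulines [5]. Restarting after random checks on several scales is due to Auer et al. [1]. Our weight update combines the Frank–Wolfe method [8] with the standard analysis of the Lasso [2]. The new ingredient is the threshold $\theta$, together with the tests and instances showing that it is the right one.

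## 2 Problem setting

**Online sparse linear regression with changes.** Let $2\le k<d$, $k\le k'\le d$, and $1\le M\le T$. In round $t$, the learner chooses $S_t\subseteq[d]$ with $|S_t|\le k'$ and sees the corresponding coordinates of $x_t\in[-1,1]^d$. It then predicts $\hat y_t$ and sees the label $y_t\in[-1,1]$.

**Assumption (1).** The $x_t$ are i.i.d., and $y_t=w_t^{*\top}x_t+\epsilon_t$ with $\|w_t^*\|_2\le1$. The noises are independent of one another and of the features, with mean zero and variances $\sigma_t^2$.

**Assumption (2).** Each $w_t^*$ is $k$-sparse.

**Assumption (3).** Call the pair ($w_t^*$, law of $\epsilon_t$) the *model* of round $t$. The sequence of models is fixed in advance and changes at most $M$ times.

**Regret.** We compare the learner with the true weights:

$$R_T=\mathbf E\sum_{t=1}^T\big[(\hat y_t-y_t)^2-(w_t^{*\top}x_t-y_t)^2\big]=\mathbf E\sum_{t=1}^T(\hat y_t-w_t^{*\top}x_t)^2 .$$

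## 3 Extra assumptions on features and noise

Let $V=\mathbf E[x_tx_t^\top]$, which is unknown to the learner. We assume the following for known $\phi_0>0$ and $\mu,\nu\in[0,1]$.

- **Compatibility:** $\phi_0^2\|u_S\|_1^2\le k\,u^\top Vu$ whenever $|S|=k$ and $\|u_{S^c}\|_1\le2\|u_S\|_1$.
- **Correlation level:** $|V_{ij}|\le\mu$ for $i\ne j$.
- **Noise variation:** $|\sigma_s^2-\sigma_t^2|\le\nu$ for all $s,t$.

The values $\mu=1$ and $\nu=1$ impose no restriction. Compatibility is condition (b) of [7], required here for every support because the support may move. It follows from their condition (a), linear independence of features, with $\phi_0^2=\lambda_{\min}(V)$.

Put $\lambda=\phi_0^2/(9k)$. Every $u$ satisfying $\|u_{S^c}\|_1\le2\|u_S\|_1$ for some $S$ of size $k$ obeys

$$\lambda\|u\|_1^2\le u^\top Vu\le\|u\|_1^2. \tag{1}$$

This covers all $2k$-sparse vectors, and the right inequality holds for all $u$. In particular, $\lambda\le V_{ii}\le1$. From now on, $\lesssim$ hides a factor polynomial in $k$, $1/\phi_0$, and $\log(dT)$.

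Let $X=\Phi(N)$, and let $p_1,p_2,p_3$ be the three terms of $\Phi(N)$ divided by $X$. They sum to one, and $N\theta(X)/X^2=p_1^4+p_2^3+p_3^2$. Therefore

$$X^2/81\le N\theta(X)\le X^2\qquad\text{for }X=\Phi(N). \tag{2}$$

**Lower bound.** The next theorem allows randomized algorithms and nonlinear predictions. Its proof is in Appendix A.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $\phi_0\le1/14$ and all $\mu,\nu\in[0,1]$, every algorithm has an instance with linearly independent features on which*

$$R_T\ge c\min\{T,\ Md/k'\}.$$

*If $k'=k$, there is also such an instance on which*

$$R_T\ge c\,k^{-3}\min\{T,\ Md+M\Phi(dT/M)\}.$$

Dividing features and labels by $\sqrt d$ gives the normalization $\|x_t\|_2\le1$ of [7] and divides the regret by $d$. The exponents of $T$ are therefore the same in that normalization.

## 4 Algorithm without extra observations

Algorithm 1 is designed for $k'=k$, and covers $k'>k$ by a change of one definition. Its parameters are

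$$\eta=10^{-4}\lambda,\quad L=\ln(10d^2T^4),\quad H=1250k^2L,\quad a_r=2^{-r}\sqrt k,\quad n_r=4^r\Big\lceil\frac{dH}{k\eta^2}\Big\rceil,$$

$$D=n_ra_r^2,\qquad K=9LD/\eta^2,\qquad B_r=K/\eta+\Phi(dn_r).$$

Thus $D$ does not depend on $r$, and

$$D\le K\lesssim d,\qquad n_r\ge2d,\qquad\sqrt{dH/n_r}\le\eta a_r. \tag{3}$$

---

**Algorithm 1**

1. Start an *epoch*: set $r=0$, $w=0$, and $S=[k]$.
2. Play a *phase* of $n_r$ rounds with $w$ and $S$ fixed. After each round, check (T1)–(T3) below on all intervals of the phase that end in this round. If one of them holds, raise an *alarm* and go to Step 1.
3. Update $w$ and $S$, increase $r$ by one, and go to Step 2.

---

We always have $|S|=k$ and $\operatorname{supp}(w)\subseteq S$. Within a phase, we write $a=a_r$ and $n=n_r$.

**Computing $S_t$ and $\hat y_t$.** If $k'=k$, let $i\in S$ minimize $|w_i|$. Put $\omega=|w_i|$ and $S^-=S\setminus\{i\}$, and let $w^-$ be $w$ with coordinate $i$ set to zero. If $k'>k$, put $\omega=0$, $S^-=S$, and $w^-=w$.

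The even rounds of the phase are assigned cyclically to the features outside $S$. Some rounds are declared *active*. An active even round assigned to $j$ observes $S^-\cup\{j\}$ and predicts $w^{-\top}x_t$. Every other round observes $S$ and predicts $w^\top x_t$.

If $\omega\le a/\eta$, the phase is *open*, and all its rounds are active. Otherwise it is *closed*. In a closed phase, independently for each round and each level $s\in\{0,\dots,r\}$, a *burst* starts with probability

$$\pi_s=\min\{1,\ B_r/(n\omega^2n_s)\}.$$

The burst makes this round and the next $n_s-1$ rounds of the phase active. Phase $0$ is always open, as is every phase when $k'>k$.

**Computing $\hat V$.** Columns of $V$ are estimated on demand, between phases. When column $i$ is first needed, the algorithm observes each pair $\{i,j\}$ for $\lceil2L/\eta^4\rceil$ rounds while predicting zero. It lets $\hat V_{ji}$ be the average of $x_{ti}x_{tj}$.

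**Computing the tests.** For an interval $I$ of the phase with $|I|\ge2$, define the following statistics.

- $q(I)$ is the average of $(y_t-w^\top x_t)^2$ over the odd rounds of $I$.
- For $j\in S$, $g_j(I)$ is the average of $x_{tj}(y_t-w^\top x_t)$ over the odd rounds of $I$.
- Call $I$ active if $|I|\ge2d$ and all its rounds are active. In that case, for $j\notin S$, $g_j(I)$ is the average of $x_{tj}(y_t-w^{-\top}x_t)$ over the rounds of $I$ assigned to $j$, minus $(\hat V(w-w^-))_j$.

With $P'$ denoting the preceding phase, the alarm conditions are

$$\begin{aligned}
&\text{(T1)}&&\|g(I)_S\|_\infty>a+\sqrt{H/|I|};\\
&\text{(T2)}&&I\text{ is active and }\|g(I)\|_\infty>a+\eta^2\omega+\sqrt{dH/|I|};\\
&\text{(T3)}&&r\ge1\text{ and }q(I)>q(P')+a^2+3\sqrt{H/|I|}.
\end{aligned}$$

**Computing $w$.** At the end of a phase $P$, let $A=[d]$ if $P$ is open, and $A=S$ if it is closed. Set

$$\beta=108\eta a,\qquad\mathcal C=\{z:\operatorname{supp}(z)\subseteq A,\ \|z-w\|_1\le a\}.$$

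Starting from $v=w$, repeat the following step $\lceil\eta^{-2}\rceil$ times:

$$p=\big(\hat V(v-w)-g(P)\big)_A,\qquad z\in\arg\min_{z\in\mathcal C}\{p^\top z_A+\beta\|z\|_1\},\qquad v\leftarrow(1-\eta)v+\eta z.$$

The minimization is a linear program. Moving all mass outside $S$ to one coordinate with the largest $|p_j|$, with the appropriate sign, preserves optimality. We choose such a solution, so the update needs at most $k+\lceil\eta^{-2}\rceil$ columns of $\hat V$.

The new $S$ consists of the $k$ largest coordinates of $v$ in absolute value, and the new weight vector $w^+$ is $v$ restricted to this set. Since $w^+$ is a closest $k$-sparse vector to $v$,

$$\|w^+-u\|_1\le2\|v-u\|_1\quad\text{for every }k\text{-sparse }u. \tag{4}$$

Hence $\|w^+-w\|_1\le2a$. Summing over the phases of an epoch shows that $\|w\|_1\le4\sqrt k$ always holds.

**Regret bound of Algorithm 1.**

**Theorem 2.** *Algorithm 1 runs in time polynomial in $d$, $T$, and $1/\phi_0$, and does not use $M$. If $k'=k$, then*

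$$R_T\lesssim\min\{T,\ Md+M\Phi(dT/M)\}.$$

*If $k'\ge k+1$, then $R_T\lesssim\min\{T,Md\}$.*

We prove the theorem through five lemmas. The first two are proved in Appendix B.

In a given phase, let $\delta_t=\|w_t^*-w\|_1\le5\sqrt k$. If $\delta_t>a/\eta$, let $s(t)$ be the smallest $s\ge0$ with $a_s\le\eta\delta_t$. Since $\eta\delta_t<a_0$,

$$1\le s(t)\le r,\qquad\eta\delta_t/2<a_{s(t)}\le\eta\delta_t. \tag{5}$$

Call such a round *exposed* if, in addition, $\delta_t\ge\omega$, the interval $J_t=[t,t+n_{s(t)}-1]$ lies in $[T]$, and the model is constant on $J_t$. The exposed rounds are determined when the phase begins.

**Lemma 3.** *With probability at least $1-1/T$, all estimated entries of $V$ have error at most $\eta^2$, and the following hold in every phase.*

*(i) If the model is constant on $I$, with noise variance $\sigma^2$ and $e=w^*-w$, then $|q(I)-\sigma^2-e^\top Ve|$ and $\|(g(I)-Ve)_S\|_\infty$ are at most $\sqrt{H/|I|}$. If $I$ is also active, then $\|g(I)-Ve\|_\infty\le\eta^2\omega+\sqrt{dH/|I|}$.*

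*(ii) Every $I$ satisfies $q(I)\le\max_t\sigma_t^2+\frac3{|I|}\sum_{t\in I}\delta_t^2+\sqrt{H/|I|}$.*

*(iii) For every $t_1$, if the phase is closed and no exposed round $t\le t_1$ starts a burst of level $s(t)$, then the sum of $\pi_{s(t)}$ over these rounds is at most $L$.*

Lemmas 4–7 are stated on this event.

**Lemma 4.** *If the model is constant during a completed phase and $\|w-w^*\|_1\le a$, then $\|w^+-w^*\|_1\le a/2$.*

**Lemma 5.** *No alarm is raised while the model has been constant since the start of the epoch. Consequently, there are at most $(M+1)(2+\log_4T)$ phases.*

*Proof.* Initially $\|w-w^*\|_1\le a_0$, and Lemma 4 maintains $\|w-w^*\|_1\le a$. Hence $\|Ve\|_\infty\le a$ and $e^\top Ve\le a^2$. Lemma 3(i) now excludes (T1) and (T2). It also gives $q(P')\ge\sigma^2-2\sqrt{H/n}$, which excludes (T3).

Thus there are at most $M+1$ epochs. Within each epoch, the phase lengths grow by a factor of four. □

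The next two lemmas do not assume that $w$ is accurate, since undetected changes may have corrupted it.

The *quiet part* of a phase consists of the rounds played in it, excluding the round of an alarm. The changes split the quiet part into at most $m$ *segments*, where $m$ is one plus the number of changes inside the phase. A segment $I$ with error $\delta$ has *cost* $c_I=|I|\delta^2$. Call it *costly* if $\delta>a/\eta$ and $c_I>8D/\eta^2$. The other segments have total cost at most

$$na^2/\eta^2+8mD/\eta^2\le mK. \tag{6}$$

**Lemma 6.** *An open phase has no costly segment. In a closed phase, the true weight vector of each costly segment vanishes at some coordinate of $S$, and the costly segments have total cost at most $Kn\omega^2/B_r$.*

*Proof.* We first claim that if $t$ is exposed and $J_t$ lies in the quiet part, then $J_t$ is not active. Otherwise (T2) was checked on $J_t$ and did not hold. By (1), Lemma 3(i), (3), and (5), this would give

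$$\lambda\delta_t\le\|Ve\|_\infty\le a+2\eta^2\omega+2\eta a_{s(t)}\le5\eta\delta_t,$$

which is impossible.

Let $I$ be costly, with level $s$. By (5), $|I|>8D/(\eta\delta)^2>2n_s$. In an open phase we have $\delta>a/\eta\ge\omega$, so the first round of $I$ is exposed and contradicts the claim. The phase is therefore closed.

Since (T1) did not hold on $I$,

$$\|(Ve)_S\|_\infty\le a+2\sqrt{H/|I|}\le3\eta\delta. \tag{7}$$

If $w^*$ were supported in $S$, then (1) would give $\lambda\delta^2\le e^\top Ve\le\delta\|(Ve)_S\|_\infty$, contradicting (7). Hence $w^*$ has a nonzero coordinate outside $S$. Being $k$-sparse, it vanishes at some $i'\in S$. It follows that $\delta\ge|w_{i'}|\ge\omega$, so the first $\lceil|I|/2\rceil$ rounds of $I$ are exposed.

Let $t_1$ be the last of these rounds in the last costly segment. For each exposed $t\le t_1$, the interval $J_t$ lies in the segment containing $t$. Indeed, every earlier segment ends at a change, and the last costly segment has length more than $2n_s$. By the claim, no such $t$ starts a burst of level $s(t)$. In particular $\pi_{s(t)}<1$, and therefore

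$$\pi_{s(t)}=\frac{B_ra_{s(t)}^2}{n\omega^2D}\ge\frac{B_r\eta^2\delta_t^2}{4n\omega^2D}.$$

Summing over the first halves of the costly segments and applying Lemma 3(iii) gives $\sum_Ic_I\le8LDn\omega^2/(\eta^2B_r)$. □

Lemma 6 is useful when $\omega$ is small. When $\omega$ is large, tests (T1) and (T3) keep every segment inexpensive.

**Lemma 7.** *Consider a closed phase, and let $m'$ be the value of $m$ for the preceding phase. Put $K_1=4608H^2/\lambda^4$. For every $X>0$, the total cost of the segments is at most*

$$mK+\frac{48m'K}{\lambda}+mX+\frac{KK_1\,n\,\theta(X)}{B_r}.$$

*Proof.* Segments that are not costly contribute at most $mK$. Segments with $\lambda\delta^2\le48m'K/n$ contribute at most $48m'K/\lambda$. We show that each remaining segment $I$ satisfies

$$\omega^2\le K_1\theta(c_I). \tag{8}$$

The preceding phase $P'$ has length $n/4$ and raised no alarm. Its weight vector is within $4a$ of $w$, so its value of $\omega$ is at most $\omega+4a\le2\omega$. By (6), Lemma 6, and $B_{r-1}\ge K/\eta$, its total cost is at most $m'K+\eta n\omega^2$. With $\sigma^2$ the noise variance on $I$, Lemma 3(ii) gives

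$$q(P')\le\sigma^2+\nu+12m'K/n+12\eta\omega^2+2\sqrt{H/|I|}.$$

On the other hand, $q(I)\ge\sigma^2+\lambda\delta^2-\sqrt{H/|I|}$, and (T3) did not hold on $I$. Using $\omega\le\delta$ and $a\le\eta\delta$, we obtain

$$\lambda\delta^2\le\nu+12m'K/n+13\eta\delta^2+6\delta\sqrt{H/c_I}.$$

The second and third terms on the right are each at most $\lambda\delta^2/4$. The fourth is at most $\lambda\delta^2/4+36H/(\lambda c_I)$. Hence

$$\delta^2\le144H\lambda^{-2}(\nu+1/c_I). \tag{9}$$

Next take $i'\in S$ with $w^*_{i'}=0$, as provided by Lemma 6. Since $|e_{i'}|\ge\omega$ and $V_{i'i'}\ge\lambda$, inequality (7) gives

$$\lambda\omega-\mu\delta\le|(Ve)_{i'}|\le a+2\delta\sqrt{H/c_I}.$$

The phase is closed, so $a\le\lambda\omega/2$. Thus $\omega^2\le32H\lambda^{-2}\delta^2(\mu^2+1/c_I)$, which together with (9) proves (8).

If $\omega^2>K_1\theta(X)$, then (8) forces $c_I<X$, because $\theta$ is decreasing. The remaining segments then cost at most $mX$. Otherwise, Lemma 6 bounds their cost by $KK_1n\theta(X)/B_r$. □

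*Proof of Theorem 2.* The bound on the running time follows from the description of the algorithm.

Each prediction is $u_t^\top x_t$, where $u_t\in\{w,w^-,0\}$ is chosen before $x_t$ is drawn. Hence $R_T\le\mathbf E\sum_t\|u_t-w_t^*\|_1^2$. Each term is at most $25k$, so $R_T\lesssim T$, and the failure event of Lemma 3 contributes at most $25k$.

Within a phase, each term is at most $2\delta_t^2$, plus $2\omega^2$ if the round is active. On the event of Lemma 3, the contributions of one phase are as follows.

- Estimating columns of $V$ and playing the alarm round cost $\lesssim d$.
- An open phase costs $\lesssim md$, by (6), Lemma 6, and $n\omega^2\le D/\eta^2$.
- For a closed phase, apply Lemma 7 with $X=\Phi(dn/m)\le B_r$. By (2), $dn\theta(X)/B_r\le mX$. The terms $\delta_t^2$ therefore sum to $\lesssim(m+m')d+m\Phi(dn/m)$.

It remains to count the terms $\omega^2$ in closed phases. Given the history at the start of such a phase, their expected sum is at most

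$$\omega^2\sum_{s\le r}n\pi_sn_s\le(r+1)B_r\lesssim d+\Phi(dn).$$

We charge the phase this amount. Every closed phase follows a completed phase of length $n/4$, so the values of $n$ over closed phases sum to at most $4T$. The charges thus always total $\lesssim dT$, and their contribution on the failure event is $\lesssim d$.

On the event of Lemma 3, Lemma 5 gives $\sum m\lesssim M$. The function $\Psi(m,N)=m\Phi(N/m)$ is increasing in both arguments, concave, and homogeneous of degree one. It is therefore superadditive, and

$$\sum_{\text{closed phases}}\Psi(m,dn)\le\Psi\Big(\sum m,\ 4dT\Big)\lesssim M\Phi(dT/M).$$

Since $\Phi(dn)\le\Psi(m,dn)$, this proves the first bound. If $k'>k$, there are no closed phases, which gives the second. □

## 5 Trade-off between fixed and changing models

A learner that considers changes unlikely may prefer to explore less. The same function $\theta$ determines what this costs.

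**Theorem 8.** *Let $k'=k$ and $X\ge1$, and suppose that $B:=dT\theta(X)/X\ge32d$.*

*(i) For $\phi_0\le1/14$, every algorithm has either $R_T\ge ck^{-3}B$ on an instance with no change, or $R_T\ge ck^{-3}X$ on an instance with at most one change. Here $c>0$ is an absolute constant.*

*(ii) Algorithm 1 with $B_r=K/\eta+B$ has $R_T\lesssim B$ on all instances with no change, and $R_T\lesssim M(B+X)$ in general.*

*Proof.* Part (i) is Lemma 10 in Appendix A with $n=T$.

For (ii), the only property of $B_r$ used in Lemmas 3–7 is $B_r\ge K/\eta$. Repeat the proof of Theorem 2, applying Lemma 7 with the given $X$. Its last term is $\lesssim X$ because $n\le4T$, and each closed phase is charged $\lesssim B$. If there is no change, then there is one epoch, and $\delta_t\le a$ throughout, so no segment is costly. □

For example, fix $d$ and $k$, and take $\mu=1$. An algorithm that is optimal for $\nu=0$ has regret about $T^{1/3}$ on all fixed models. Part (i) with $\nu=1$ shows that its regret is at least about $T^{2/3}$ when the noise variance may change once, whereas the minimax rate is $\sqrt T$. Thus the learner can adapt to $M$, but cannot adapt to $\nu$.

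The optimal dependence on $k$ and $\phi_0$ remains open.

# Appendix

## A Proof of Theorem 1

Here $C$ denotes an absolute constant that may change from line to line. Let $\mathsf h(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. The total variation distance is at most $\sqrt{2\mathsf h}$. Let $Z$ have density $f(z)\propto(1-4z^2)^4$ on $[-\frac12,\frac12]$.

**Lemma 9.** *If $U,U'$ are independent of $Z$ and bounded in absolute value by $b\le1/8$, then*

$$\mathsf h(Z+U,Z+U')\le C\big((\mathbf EU-\mathbf EU')^2+b^4\big).$$

*Proof.* The two densities are $f_1(z)=\mathbf Ef(z-U)$ and $f_2(z)=\mathbf Ef(z-U')$. Put $\rho=\frac12-|z|$. On its support, $f$ is of order $\rho^4$, with $|f'|\le C\rho^3$ and $|f''|\le C\rho^2$.

Where $\rho\ge2b$, we have $f_1\ge\rho^4/C$, and Taylor's theorem gives

$$|f_1-f_2|\le C\big(|\mathbf EU-\mathbf EU'|\rho^3+b^2\rho^2\big).$$

On this region, integrate $(\sqrt{f_1}-\sqrt{f_2})^2\le(f_1-f_2)^2/f_1$. The region $\rho<2b$ has probability at most $Cb^5$ under both densities. □

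**The features.** Let $\xi_1,\dots,\xi_k$ be uniform signs, and let $\xi_0,\xi_{k+1},\dots,\xi_d$ be uniform on $[-2,2]$. All of them are independent of one another and of $Z$. With $\bar\mu=\mu/4$, set

$$x_i=\xi_i/3\quad(1\le i\le k),\qquad x_j=(\bar\mu\xi_k+\xi_j)/3\quad(j>k).$$

These features are bounded by one and linearly independent, and $|V_{ij}|\le\mu$ for $i\ne j$.

To check compatibility, write

$$Q:=9u^\top Vu=\sum_{i<k}u_i^2+\Big(u_k+\bar\mu\sum_{j>k}u_j\Big)^2+\frac43\sum_{j>k}u_j^2 .$$

Suppose that $|S|=k$ and $\|u_{S^c}\|_1\le2\|u_S\|_1$. Then $\alpha:=\|u_{S\setminus\{k\}}\|_1\le\sqrt{kQ}$. If $k\in S$, we also have $\sqrt Q\ge|u_k|-(3\alpha+2|u_k|)/4$. In either case $\|u_S\|_1\le4.5\sqrt{kQ}$, so compatibility holds with $\phi_0=1/14$.

**The models.** Given $X\ge1$ and a sufficiently small absolute constant $c_0$, put

$$\bar\nu=\max\{\nu,1/X\},\qquad\gamma=c_0/k,\qquad\delta=\gamma\sqrt{\bar\nu},\qquad\omega=\delta(\bar\mu+X^{-1/2}).$$

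Let $\delta'=\delta$ if $\nu\ge1/X$, and $\delta'=0$ otherwise. Define

$$\begin{aligned}
\text{model }0:&\quad y=\omega\sum_{i=1}^{k}\xi_i+(\delta'\xi_0+Z),\\
\text{model }j\ (j>k):&\quad y=\omega\sum_{i=1}^{k-1}\xi_i+\delta(\bar\mu\xi_k+\xi_j)+Z.
\end{aligned}$$

All models are $k$-sparse, with $\|w^*\|_2\le1$ and $|y|\le1$. Their noise variances differ by at most $\frac43\delta'^2\le\nu$. When $\nu=0$, they all have the same noise distribution.

**Lemma 10.** *Let $k'=k$, and suppose that $B:=dn\theta(X)/X\ge32d$. Over $n$ rounds, every algorithm has either regret at least $ck^{-3}B$ under model $0$, or regret at least $ck^{-3}X$ on a sequence that switches once from model $0$ to some model $j$.*

*Proof.* We first bound the regret and the information in a single round, and then hide the change in a window.

*Regret in one round.* Under model $j$, a round with $j\notin S_t$ has conditional expected regret at least $\delta^2$, because $\xi_j$ is independent of the prediction.

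Under model $0$, a round that observes $m\ge1$ features outside $[k]$ has conditional expected regret at least $m\omega^2/2$. To see this, note that each omitted feature in $[k-1]$ contributes $\omega^2$, and at least $m-1$ of them are omitted. This settles all cases except $S_t=[k-1]\cup\{j\}$. In that case, the event $|3x_j|\le1$ has probability $1/2$, and on it $\xi_k$ is conditionally uniform given the observed features.

*Information in one round.* We claim that the distance $\mathsf h$ between the observations under models $0$ and $j$ is at most

$$C\delta^2\ \text{ if }j\in S_t,\qquad C\delta^2/X\ \text{ if }j\notin S_t. \tag{10}$$

Revealing more features can only increase the distance, and the features have the same law in both models. We may therefore condition on all features other than $x_j$, and also on $x_j$ if $j\in S_t$. After we subtract $\omega\sum_{i=1}^{k-1}\xi_i+\delta\bar\mu\xi_k$, the two labels are

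$$Z+\delta X^{-1/2}\xi_k+\delta'\xi_0\qquad\text{and}\qquad Z+\delta\xi_j .$$

Lemma 9 with $b=3\delta$ gives the first bound in (10).

Now let $j\notin S_t$. If $\delta'=\delta$, the two laws arise by adding the same independent noise to $Z+\delta X^{-1/2}\xi_k$ and to $Z$. By data processing and Lemma 9, their distance is at most $C\delta^2/X$. If $\delta'=0$, Lemma 9 gives the bound $C(\delta^2/X+\delta^4)$, and in this case $\delta^2\le1/X$. This proves (10).

*Hiding the change.* Put $N=\lceil1/\bar\nu\rceil$ and $\ell=2N\lceil X\rceil$, so that $2X/\bar\nu\le\ell\le8X/\bar\nu$. Since $\theta(X)\le4\bar\nu$ and $B\ge32d$, we have $\ell\le n$. Take $\lfloor n/\ell\rfloor\ge n/(2\ell)$ disjoint windows of length $\ell$.

Suppose first that, under model $0$, every $j>k$ is observed more than $N/4$ times in expectation in every window. The regret under model $0$ is then at least

$$\frac{\omega^2}2\,(d-k)\,\frac n{2\ell}\,\frac N4\ge\frac{\omega^2(d-k)n}{64X}\ge ck^{-3}B,$$

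where we used $\omega^2\ge\gamma^2\theta(X)/32$ and $d-k\ge d/(2k)$.

Otherwise, Markov's inequality gives a window and an index $j>k$ such that, under model $0$, feature $j$ is observed fewer than $N$ times in the window with probability at least $3/4$. Switch to model $j$ at the start of this window.

Fix the earlier history and the random seed of the algorithm. Stop the interaction at the $N$th observation of $j$ in the window, or at the end of the window. By (10), the one-round distances along every path sum to at most

$$C\delta^2(N+\ell/X)\le10C\gamma^2\le1/32.$$

Induction on the number of rounds, using $(1-h)(1-h')\ge1-h-h'$, shows that the two stopped transcripts have distance $\mathsf h\le1/32$. Their total variation distance is thus at most $1/4$.

After the switch, feature $j$ is therefore still observed fewer than $N\le\ell/2$ times with probability at least $1/2$. The regret is at least $\delta^2\ell/4\ge\gamma^2X/2$. □

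*Proof of Theorem 1.* For the first bound, let the features be independent uniform signs, with no noise. Use $M$ blocks of length $n=\lfloor T/M\rfloor$. In each block let $y=\pm x_j$, where the sign and $j\in[d]$ are drawn uniformly and afresh. In both parts of this proof, leftover rounds keep the last model.

The first round of a block has expected regret at least $1$, and so does every round that misses $j$. Until $j$ is observed, the labels are uniform signs independent of everything seen. Hence $j$ is missed in all of the first $\min\{n,\lfloor d/(2k')\rfloor\}$ rounds with probability at least $1/2$. Each block therefore costs at least $\frac18\min\{n,d/k'\}$. Averaging yields a fixed instance with $R_T\ge\frac1{16}\min\{T,Md/k'\}$.

For the second bound, use $M'=\lceil M/2\rceil$ blocks of length $n=\lfloor T/M'\rfloor\ge T/(2M)$. Set $X=\Phi(dn)$, so that $X\ge\max\{1,\frac12\Phi(dT/M)\}$. If $X<2592d$, the claim follows from the first bound.

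Otherwise, (2) gives $B=dn\theta(X)/X\ge X/81\ge32d$. Once the models of the earlier blocks are fixed, the learner acts on the next block as a randomized $n$-round algorithm. By Lemma 10, we can fix the models of that block so that its expected regret is at least $ck^{-3}X/81$. The resulting sequence is deterministic and has at most $2M'-1\le M$ changes. Summing over the blocks and using $X\ge d$ completes the proof. □

## B Proofs of the lemmas in Section 4

### B.1 Proof of Lemma 3

Each estimated entry of $V$ uses fresh samples. By Hoeffding's inequality, its error exceeds $\eta^2$ with probability at most $2e^{-L}$.

Condition on the history at the start of a phase. The summands defining $q(I)$ and $g_j(I)$ are then fixed functions of the independent pairs $(x_t,y_t)$. We regard them as defined whether or not the algorithm gets to observe them. Since $\|w\|_1\le4\sqrt k$, each lies in an interval of length at most $25k$.

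An interval with $|I|\ge2$ contains at least $|I|/3$ odd rounds. If $|I|\ge2d$, it contains at least $|I|/(4d)$ rounds assigned to each $j\notin S$. By Hoeffding's inequality, the corresponding averages are within $\sqrt{H/|I|}$ and $\sqrt{dH/|I|}$ of their means, respectively, except with probability $2e^{-L}$ each.

With $e_t=w_t^*-w$, the three kinds of summands have means

$$\sigma_t^2+e_t^\top Ve_t,\qquad(Ve_t)_j,\qquad(Ve_t)_j+(V(w-w^-))_j.$$

The correction by $\hat V$ removes the last term up to an error of $\eta^2\omega$. This proves (i), and (ii) follows from $e_t^\top Ve_t\le\delta_t^2$.

For (iii), consider the shortest initial sequence of exposed rounds whose probabilities $\pi_{s(t)}$ sum to more than $L$, if there is one. The probability that none of these rounds starts its burst is at most $e^{-L}$.

There are at most $T$ phases and at most $T^2$ intervals in each. The total failure probability is therefore at most $(2d^2+2(d+1)T^3+T)e^{-L}\le1/T$. □

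### B.2 Proof of Lemma 4

If the phase is closed, then $|w_i|\ge\omega>a$ for all $i\in S$, so $\operatorname{supp}(w^*)=S$. Hence $w^*\in\mathcal C$ in both kinds of phase.

By Lemma 3(i) and (3), $\|(g(P)-V(w^*-w))_A\|_\infty\le2\eta a$, where we use $\eta^2\omega\le\eta a$ if the phase is open. Every iterate $v$ lies in $\mathcal C$, so

$$\|p-(V(v-w^*))_A\|_\infty\le3\eta a .$$

Let $F(v)=\frac12(v-w^*)^\top V(v-w^*)+\beta(\|v\|_1-\|w^*\|_1)$. The set $\mathcal C$ has $\ell_1$-diameter at most $2a$. Comparing the minimizer $z$ with $w^*$ therefore gives

$$(z-v)^\top V(v-w^*)+\beta(\|z\|_1-\|v\|_1)\le-F(v)+6\eta a^2 .$$

Also $(z-v)^\top V(z-v)\le4a^2$. By convexity of the $\ell_1$ norm,

$$F((1-\eta)v+\eta z)\le(1-\eta)F(v)+8\eta^2a^2 .$$

Initially $F(w)\le a^2$, and $(1-\eta)^{\lceil\eta^{-2}\rceil}\le\eta$. The final iterate thus satisfies $F(v)\le9\eta a^2$.

Let $u=v-w^*$, and let $S^*\supseteq\operatorname{supp}(w^*)$ have size $k$. Then

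$$\tfrac12u^\top Vu+\beta\big(\|u_{(S^*)^c}\|_1-\|u_{S^*}\|_1\big)\le9\eta a^2 .$$

If $\|u_{(S^*)^c}\|_1>2\|u_{S^*}\|_1$, this gives $\beta\|u\|_1/3\le9\eta a^2$, that is, $\|u\|_1\le a/4$. Otherwise (1) applies, and $\lambda\|u\|_1^2/2\le9\eta a^2+2\beta a=225\eta a^2$. Since $\eta=10^{-4}\lambda$, we again have $\|u\|_1\le a/4$. The lemma follows from (4). □
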